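# ON THE EVALUATION COMPLEXITY OF STEEPEST DESCENT FOR DISCRETE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many function evaluations a deterministic algorithm needs to produce $T$ moves of steepest descent in $n$ variables. For M-convex functions with bounded effective domain the answer is $\Theta(n^2+nT)$, in place of the usual $\mathrm O(n^2T)$. The lower bound rests on algebraic independence of determinants and holds for every tie-breaking rule. The saving requires looking ahead: an implementation that evaluates only the iterates found so far and their neighbors needs $\Omega(n^2T)$ evaluations. For finite-valued L-convex functions no such saving exists: the answer is of the order of $T$ times the evaluation complexity of submodular set-function minimization.

**Key words.** steepest descent algorithm, M-convex function, L-convex function, oracle complexity, valuated matroid

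**AMS subject classifications.** 90C10, 90C27, 68Q17

## 1. Introduction.

Steepest descent is the basic method for minimizing the M-convex and L-convex functions of discrete convex analysis [13]. Murota [14] bounded its running time in terms of the dimension $n$ and the $\ell_1$-size $K$ of the effective domain. His bounds amount to $\mathrm O(n^2K)$ evaluations for an M-convex function and $\mathrm O(K)$ submodular set-function minimizations for an L-convex function. Each is the product of a number of iterations and a cost per iteration.

The number of iterations is now known exactly; see Shioura [20] and Minamikawa and Shioura [10] for M-convex functions, and Kolmogorov and Shioura [8] and Murota and Shioura [15] for L-convex functions. As far as we know, the cost per iteration has not been improved for general M-convex functions. Oki and Shioura [18] merge moves of equal slope, but a new slope may still cost order $n^2$ evaluations. Gabow and Tarjan [6] compute the analogous sequence of swaps efficiently for linear weights on a matroid.

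If only a minimizer is wanted, one can leave the steepest path. Variants that fix one of the two exchanged elements use $\mathrm O(n)$ evaluations per iteration [3, 12], and scaling gives algorithms polynomial in $n$ and $\log K$ [19, 21]. The steepest path carries more information, however. Its $i$th point minimizes the function over the $\ell_1$-ball of radius $2i$ about the initial point [20].

This paper determines the deterministic cost of that path. For M-convex functions, $T$ moves can be produced with $7nT+20n^2$ evaluations (Theorem 2.2), and $\Omega(n^2+nT)$ evaluations are necessary (Theorem 2.5). Thus the cost per iteration in [14] can be reduced by a factor of order $n$, and by no more. It cannot be reduced in order without looking ahead (Theorem 2.6). For finite-valued L-convex functions, one submodular minimization per iteration is already optimal up to a constant factor (Theorem 3.2). The proof of Theorem 2.5 also shows that the greedy algorithm of Dress and Wenzel [3] is exactly optimal among deterministic algorithms, even for finite-valued matroid valuations (Corollary 4.1).

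The upper bound combines three ideas from other fields: rook pivoting [17], nearest-neighbor chains [16], and lazy greedy evaluation [11]. The M-convex lower bounds use the determinantal valuations of Dress and Wenzel [4], together with the connection between transcendence degree and valuations familiar from Bieri and Groves [1].

We use the following conventions. Functions are defined on $\mathbf Z^V$, where $|V|=n$, and are given by an oracle returning exact values in $\mathbf R\cup\{+\infty\}$. We write $\chi_X$ for the characteristic vector of $X\subseteq V$, and $x(X)=\sum_{v\in X}x(v)$. An algorithm *traces $T$ moves* if, given an initial point in the effective domain, it outputs the next $T$ iterates of steepest descent, or all of them if a minimizer is reached sooner. In the lower bounds the algorithm may know the effective domain and break ties as it likes, and only evaluations are counted.

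## 2. M-convex function minimization.

A function $f$ with $\mathrm{dom}\,f\ne\emptyset$ is M-convex if it has the following property.

(M-EXC) If $x,y\in\mathrm{dom}\,f$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).\tag{2.1}$$

For a *pair* $a=(u,v)$ of distinct elements put
$$x+a=x-\chi_u+\chi_v,\qquad \delta_x(a)=f(x+a)-f(x).$$
We call $x+a$ a *neighbor* of $x$ and $\delta_x(a)$ the *slope* of $a$. Steepest descent applies a pair of least slope as long as that slope is negative. When no slope is negative, $x$ is a minimizer [14, Lemma 2.1].

**2.1. Upper bound.** Let $\mathrm{dom}\,f$ be bounded. The tie-breaking rule (2.2) of [14] amounts to adding $\sum_i\varepsilon^ix(v_i)$ to $f$, where $V=\{v_1,\dots,v_n\}$ and $\varepsilon>0$ is sufficiently small. We work with this perturbed function, treating $\varepsilon$ symbolically. The path for the original function is obtained by stopping before the first move that does not decrease it. The perturbation ensures that
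$$\delta_x(a)=\delta_y(b)<+\infty\ \Longrightarrow\ a=b.\tag{2.2}$$

Arrange the pairs in a square array. A *line* is a row or a column of this array, so there are $2n$ lines and each pair lies in two. For a line $\ell$ put
$$\mu_x(\ell)=\min\{0,\ \min_{a\in\ell}\delta_x(a)\}.$$
A pair $a\in\ell$ *leads* $\ell$ at $x$ if $\delta_x(a)=\mu_x(\ell)<0$. By (2.2) a line has at most one leader. A pair is *dominant* if it leads both its lines. Dominance can be checked with $\mathrm O(n)$ evaluations, and the next lemma shows that dominant moves can be sorted afterwards.

**Lemma 2.1.** *Let $a$ be dominant at $x$, and put $y=x+a$.*

(i) *$\mu_y(\ell)\ge\mu_x(\ell)$ for every line $\ell$.*

(ii) *If $b$ leads $\ell$ at $x$ and shares no line with $a$, then $b$ leads $\ell$ at $y$, with the same slope.*

(iii) *If $b$ is dominant at $y$ and $\delta_y(b)<\delta_x(a)$, then $b$ is dominant at $x$ and $a$ is dominant at $x+b$, both with unchanged slopes.*

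*Proof.* Write $a=(u,v)$ and $b=(u',v')$.

(i) If $u'=v$ or $v'=u$, then $y+b$ equals $x$ or $x+c$ with $c$ in a line of $a$. Hence $\delta_y(b)\ge0$. Otherwise (M-EXC) for $x$, $y+b$, and $u$ gives
$$\delta_x(a)+\delta_y(b)\ge\min\{\delta_x(a)+\delta_x(b),\ \delta_x(u,v')+\delta_x(u',v)\},$$
an inequality that is trivial if $y+b\notin\mathrm{dom}\,f$. Both $\delta_x(u,v')$ and $\delta_x(u',v)$ are at least $\delta_x(a)$. Therefore
$$\delta_y(b)\ge\min\bigl\{\delta_x(b),\ \max\{\delta_x(u,v'),\delta_x(u',v)\}\bigr\}.\tag{2.3}$$
Since $(u',v)$ lies in the row of $b$ and $(u,v')$ in its column, (i) follows.

(ii) Here $u'\ne u$ and $v'\ne v$. Apply (M-EXC) to $x+a$, $x+b$, and $v$. The two resulting points are either $x$ and $y+b$, or $x-\chi_u+\chi_{v'}$ and $x-\chi_{u'}+\chi_v$. If $u'=v$ or $v'=u$, these alternatives coincide. Otherwise one of $(u,v')$ and $(u',v)$ lies in $\ell$ and has slope at least $\delta_x(b)$, while the other has slope strictly greater than $\delta_x(a)$. This excludes the second alternative. Thus $\delta_y(b)\le\delta_x(b)=\mu_x(\ell)$, and (i) gives the claim.

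(iii) Since $\delta_y(b)<0$, inequality (2.3) applies. The maximum in it is at least $\delta_x(a)$, so $\delta_x(b)\le\delta_y(b)<\delta_x(a)$. Let $c$ lead a line of $b$ at $x$. Then $\delta_x(c)<\delta_x(a)$, so $c$ shares no line with $a$. By (ii), $c$ still leads that line at $y$, whence $c=b$. Thus $b$ is dominant at $x$ with unchanged slope. Now apply (ii) with $a$ and $b$ interchanged. $\square$

The algorithm keeps the current iterate $x$ and a second point $y$ that runs ahead by dominant moves. These moves wait in a list until they are known to be steepest.

**LOOK-AHEAD STEEPEST DESCENT FOR AN M-CONVEX FUNCTION $f$.**

S0: Let $x$ and $y$ be the initial point. Set $\kappa(\ell):=-\infty$ for all lines. Start with an empty list and an empty stack.

S1: Choose $\ell$ minimizing $\kappa(\ell)$. While the list has a first pair $a$ with recorded slope at most $\kappa(\ell)$, remove it, set $x:=x+a$, and output $x$. If $\kappa(\ell)=0$, stop.

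S2: Set $\kappa(\ell):=\mu_y(\ell)$. If this is zero, go to S1.

S3: Let $c$ minimize $\delta_y$ over $\ell$ and the two lines of the top pair of the stack, if there is one. If $c$ is not the top pair, push $c$ and repeat S3.

S4: Record the slope $\delta_y(c)$, and insert $c$ into the list just after all pairs with smaller or equal recorded slope. Set $y:=y+c$. Pop two pairs, or one if there is only one, and go to S1.

**Theorem 2.2.** *For an M-convex function with bounded effective domain and every $T\ge1$, this algorithm traces $T$ moves, under the tie-breaking rule of* [14]*, with at most $7nT+20n^2$ evaluations and $\mathrm O(n^2+nT)$ other operations.*

*Proof.* We claim three invariants.

(a) $\kappa(\ell)\le\mu_y(\ell)$ for every line $\ell$.

(b) The list is sorted by recorded slope, and it takes $x$ to $y$ by dominant moves having those slopes.

(c) If the stack is $a_1,\dots,a_h$, with $a_h$ on top, then each $a_i$ leads a line at $y$ and $\delta_y(a_1)>\dots>\delta_y(a_h)$. For $i<h$, both lines of $a_i$ have $\mu_y\ge\delta_y(a_{i+1})$.

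A push preserves (c), by the choice of $c$ and (2.2). In S4 the pair $c=a_h$ is dominant. Hence (a) is preserved by Lemma 2.1(i), and (b) by repeated use of Lemma 2.1(iii). For $i\le h-2$, both lines of $a_i$ have $\mu_y>\delta_y(c)$, so neither contains $c$. Parts (i) and (ii) of the lemma then show that (c) holds after the pops.

Suppose that S1 removes a pair $a$ of slope $\lambda$, and let $b$ be the steepest pair at $x$. Assume $\delta_x(b)<\lambda$. Every listed move is dominant with slope at least $\lambda$. By induction along the list and Lemma 2.1(ii), $b$ shares no line with any of these moves and keeps its slope. Then $\delta_y(b)<\lambda\le\min\kappa$, contrary to (a). So $a$ is steepest. When the algorithm stops, the list is empty and $x=y$ is a minimizer by (a).

To count evaluations, charge the move made in S4 to the current line $\ell$. Its slope is at most $\kappa(\ell)$, so it is output no later than the next time $\ell$ is chosen. The list therefore never holds more than $2n$ moves. Up to the $T$th output or an earlier stop, S4 is thus executed $N\le T+2n$ times.

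Step S2 is executed at most $N+2n$ times. By (c) the stack has height at most $2n$, so there are at most $2N+2n$ pushes and at most $3N+2n$ executions of S3. Step S2 scans one line, and S3 scans at most two more. This gives at most $7N+6n\le7T+20n$ scans of $n-1$ evaluations each, in addition to the evaluation at the initial point. The remaining work is $\mathrm O(n)$ per scan. $\square$

**2.2. Lower bound.** A *valuation* of a field is a real function $\nu$ on its nonzero elements with $\nu(\xi\eta)=\nu(\xi)+\nu(\eta)$ and $\nu(\xi+\eta)\ge\min\{\nu(\xi),\nu(\eta)\}$.

Let $D=\{x\in\mathbf Z^V\mid \mathbf 0\le x\le c,\ x(V)=r\}$ be nonempty, where $c\in\mathbf Z^V$. Take a matrix with $r$ rows and with columns $(v,i)$ for $v\in V$ and $1\le i\le c(v)$. For $x\in D$ let $\tau(x)$ be the determinant of the columns $(v,i)$ with $i\le x(v)$. Put $q(x)=\sum_v(x(v)-\beta(v))^2$ for some $\beta\in\mathbf R^V$.

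**Lemma 2.3.** *Suppose that $\tau(x)\neq0$ on $D$, that $\nu$ is a valuation, and that $\gamma>0$ satisfies $\gamma|\nu(\tau(x))|\le1/2$ on $D$. Then*
$$f(x)=q(x)+\gamma\,\nu(\tau(x)),\qquad \mathrm{dom}\,f=D,\tag{2.4}$$
*is M-convex.*

*Proof.* The set $D$ is M-convex. By the local exchange theorem [13, Theorem 6.4], it suffices to find one exchange satisfying (2.1) for each $x,y\in D$ with $\|x-y\|_1=4$. Write
$$x=z+\chi_u+\chi_{u'},\qquad y=z+\chi_v+\chi_{v'},\qquad\{u,u'\}\cap\{v,v'\}=\emptyset.$$
All exchanges stay in $D$. If $u=u'$ or $v=v'$, an exchange lowers $q(x)+q(y)$ by at least $2$, which covers the four valuation terms.

Otherwise exchanges leave $q(x)+q(y)$ unchanged. With $\tau_{uv}=\tau(z+\chi_u+\chi_v)$, the three-term Grassmann–Plücker identity reads
$$\tau_{uu'}\tau_{vv'}=\pm\tau_{uv}\tau_{u'v'}\pm\tau_{uv'}\tau_{u'v}.$$
Applying $\nu$ gives (2.1) for one of the two exchanges. $\square$

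**Lemma 2.4.** *Let $\mathbb L$ be a finitely generated field over $\mathbf Q$, and let $\mathbb K$ be a subfield generated by $N$ elements. Any set of more than $N$ algebraically independent elements of $\mathbb L$ contains an element $\zeta$ such that some valuation of $\mathbb L$ vanishes on $\mathbb K\setminus\{0\}$ and has $\nu(\zeta)=-1$.*

*Proof.* The transcendence degree of $\mathbb K$ is at most $N$, so some $\zeta$ in the set is transcendental over $\mathbb K$. Extend $\{\zeta\}$ to a transcendence basis $Z$ of $\mathbb L$ over $\mathbb K$. Minus the degree in $\zeta$ is a valuation of $\mathbb K(Z)$. It extends to $\mathbb L$, since a real valuation extends to every finite field extension [9, Chapter XII]. $\square$

We now specialize the construction. Put $m=\lfloor n/2\rfloor$ and $k=\lceil T/m\rceil$, and take disjoint sets $A,B\subseteq V$ of size $m$. Let $c=2k\chi_{A\cup B}$, $r=2km$, and $\beta=\mathbf 0$. The initial point is $2k\chi_A$.

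Index the rows of the matrix by the pairs $(u,i)$ with $u\in A$. Let the columns belonging to $A$ form the identity matrix, and call the remaining square block $\Xi$. Up to sign, $\tau(x)$ is then the determinant of the submatrix $\Xi[x]$ with
$$\text{rows }\{(u,i)\mid u\in A,\ i>x(u)\},\qquad\text{columns }\{(v,i)\mid v\in B,\ i\le x(v)\}.$$

A steepest move for $q$ transfers a unit from a largest to a smallest component in $A\cup B$. However ties are broken, the iterate after $jm$ moves is therefore
$$z_j=(2k-j)\chi_A+j\chi_B\qquad(0\le j\le k).$$
For $j<k$, the best neighbors of $z_j$ form the set $W_j=\{z_j+(u,v)\mid u\in A,\ v\in B\}$.

**Theorem 2.5.** *Let $n\ge4$, $T\ge1$, and $m=\lfloor n/2\rfloor$. A deterministic algorithm that traces $T$ moves for all M-convex functions with effective domain $D$ makes at least*
$$\lceil T/m\rceil\,(m^2-1)=\Omega(n^2+nT)$$
*evaluations in the worst case.*

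*Proof.* Fill $\Xi$ with distinct indeterminates, and let $\mathbb L$ be the field they generate. Every $\tau(x)$ is nonzero.

For $w=z_j+(u,v)\in W_j$, the matrix $\Xi[w]$ is $\Xi[z_j]$ bordered by row $(u,2k-j)$ and column $(v,j+1)$. The indeterminate in the new corner occurs in $\tau(w)$, with coefficient $\pm\tau(z_j)\ne0$. It occurs in no other $\tau(w')$ with $w'\in W_0\cup\dots\cup W_j$. So if these determinants are listed in order of $j$, each involves an indeterminate absent from its predecessors. Hence all $km^2$ of them are algebraically independent.

Run the algorithm on $q$ restricted to $D$. Let $E\subseteq D$ be the set of points of $D$ that it evaluates, and let $w_j\in W_j$ be the point it outputs after $z_j$. The $k(m^2-1)$ ratios
$$\tau(w)/\tau(w_j)\qquad(0\le j<k,\ w\in W_j\setminus\{w_j\})$$
are algebraically independent. Suppose $|E|<k(m^2-1)$. Lemma 2.4 gives a valuation with $\nu(\tau(x))=0$ for all $x\in E$ and $\nu(\tau(w))<\nu(\tau(w_j))$ for some $j$ and $w\in W_j$.

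For small $\gamma$, the function $f$ in (2.4) is M-convex and agrees with $q$ on $E$. The algorithm therefore gives the same output for $f$. But $f(w)<f(w_j)$, so its move from $z_j$ is not steepest. $\square$

When $T=km$, the $\ell_1$-size of $D$ is $K=4T$. Thus, for $K\ge2n$, the bound $\mathrm O(n^2K)$ of [14, Theorem 2.4] is replaced by the tight bound $\Theta(nK)$.

**2.3. Necessity of looking ahead.** Call an algorithm *local* if it evaluates $f$ only at the initial point, the iterates already output, and their neighbors. The implementation in [14] is local.

**Theorem 2.6.** *For $n\ge8$ and $T\ge2$, a deterministic local algorithm that traces $T$ moves for all M-convex functions with effective domain $D$ makes $\Omega(n^2T)$ evaluations in the worst case.*

*Proof.* Take $\Xi=\sum_{j=1}^{2r}\theta^jM_j$, and let $\nu$ be the order of vanishing in the indeterminate $\theta$. For odd $j$, let $M_j$ be the product of a column and a row of new indeterminates. For even $j$, let $M_j$ be zero or have a single nonzero entry $1$, called *mark $j$*. Different marks will lie in different rows and columns.

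Call $j$ *available* at $x$ if $j$ is odd or mark $j$ lies in $\Xi[x]$. If $\Xi[x]$ has order $s$, the Cauchy–Binet formula writes its determinant as a sum over $s$-sets $J$ of indices. The term for $J$ has degree $\sum_{j\in J}j$ in $\theta$, and it is nonzero exactly when all members of $J$ are available. Hence $\tau(x)\neq0$ and
$$\nu(\tau(x))=\text{the sum of the $s$ smallest indices available at }x.\tag{2.5}$$
This is at most $r^2$, so we use (2.4) with $\gamma=1/(2r^2)$. The values of $q$ on the neighbors of a point differ by even integers. Every steepest move for $f$ is thus steepest for $q$.

An adversary answers according to the marks placed so far, initially none. Let $x_0,x_1,\dots$ be the iterates. The adversary maintains that $1,\dots,i$ are all available at $x_i$.

Let $j\le T$ be even, and suppose $x_{j-1}$ has been output. It has $d_j^2$ best neighbors for $q$, where $d_j=m-((j-1)\bmod m)$. Each of these *candidates* borders $\Xi[x_{j-1}]$ with a new row and a new column. Mark $j$ will be put in the new corner of one candidate $w$.

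Among the points that the algorithm may have evaluated, this changes only the value at $w$. Indeed, such a point whose submatrix contains the mark must arise by bordering some $\Xi[x_i]$, $i\le j-1$, with both the row and the column of the mark. If $i=j-1$, the point is $w$. If $i<j-1$, the $i+1$ indices $1,\dots,i,j-1$ are already available, so (2.5) is unaffected.

By (2.5), the mark makes $w$ the unique best neighbor of $x_{j-1}$. If the algorithm outputs $x_j$ while two candidates are unevaluated, the adversary marks one that differs from $x_j$, and the output is wrong. So the algorithm evaluates $d_j^2-1$ candidates. The adversary then marks the remaining one, which preserves its invariant.

Candidates for different $j$ are distinct. A constant fraction of the indices $j\le T$ are even and have $d_j\ge m/2$, which proves the bound. $\square$

## 3. L-convex function minimization.

We consider finite-valued L-convex functions $g$ that are constant in the direction $\mathbf 1$. These are characterized by $g(p+\mathbf 1)=g(p)$ and
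$$g(p+\chi_v)+g(p+\chi_w)-g(p)-g(p+\chi_v+\chi_w)\ge0\qquad(v\ne w).\tag{3.1}$$
Steepest descent moves from $p$ to a best point of the form $p+\chi_X$, as long as this decreases $g$.

Let $\sigma^*(n)$ be the least worst-case number of evaluations with which a deterministic algorithm finds a minimizer of a submodular set-function on $n$ elements with values in $[0,1]$. The restriction on the values is harmless. For any finite submodular $\rho$, each marginal value of $v$ lies between $\rho(V)-\rho(V\setminus\{v\})$ and $\rho(\{v\})-\rho(\emptyset)$, so $2n+2$ evaluations allow $\rho$ to be rescaled. In particular, the deterministic lower bound of Chakrabarty, Graur, Jiang, and Sidford [2] gives $\sigma^*(n)=\Omega(n\log n)$.

We show that unrelated submodular problems can occur along a single path. Let $V=U\cup\{a,b\}$ with $|U|=n-2$, and write $t=p(b)-p(a)$ and $y(u)=p(u)-p(a)$ for $u\in U$. For odd $t$ with $1\le t\le T$, let $\rho_t:2^U\to[0,1]$ be any submodular function. For all other $t$, let $\rho_t=0$. Define
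$$g(p)=\sum_{u\in U}\bigl[y(u)^2+(t-y(u))^2\bigr]+nT(t-T)^2+\rho_t(\{u\mid 2y(u)>t\}).\tag{3.2}$$

**Lemma 3.1.** *The function $g$ is L-convex. Every steepest descent path from $\mathbf 0$ has exactly $T$ moves, and for odd $t$ its $t$th point determines a minimizer of $\rho_t$.*

*Proof.* Clearly $g(p+\mathbf 1)=g(p)$. If $v,w\in U$, the quadratic terms contribute zero to (3.1), and the last term contributes a nonnegative amount by submodularity of $\rho_t$. For all other $v,w$, the quadratic terms contribute at least $2$ and the last term at least $-2$. Thus $g$ is L-convex.

Consider the slice on which $t$ is fixed. Since
$$y(u)^2+(t-y(u))^2=\tfrac12t^2+\tfrac12(2y(u)-t)^2,$$
the minimizer on this slice is $y=(t/2)\mathbf 1$ for even $t$. For odd $t$ the minimizers are
$$y=\tfrac{t-1}2\mathbf 1+\chi_Y,\qquad Y\in\arg\min\rho_t.$$
The term $nT(t-T)^2$ makes the slice minima strictly decreasing for $-1\le t\le T$, and the minimum on slice $T+1$ exceeds that on slice $T$.

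A move changes $t$ by at most one. From any minimizer on slice $t$, every minimizing $y$ on slice $t+1$ can be reached in one move. By induction, the $t$th iterate minimizes $g$ on slice $t$, and the path ends at $t=T$. $\square$

**Theorem 3.2.** *For $n\ge3$ and $T\ge1$, a deterministic algorithm that traces $T$ moves for all finite-valued L-convex functions makes at least $\lceil T/2\rceil\,\sigma^*(n-2)$ evaluations in the worst case. With free choice among ties, the optimal number is $\Theta(T\sigma^*(n))$.*

*Proof.* An evaluation of (3.2) needs at most one value of one $\rho_t$. By Lemma 3.1, the algorithm solves $\lceil T/2\rceil$ independent submodular minimization problems.

We apply the standard direct-sum argument; compare [7]. For each odd $t$, consider the optimal number of further evaluations needed to minimize $\rho_t$, given the answers so far. Every query has a consistent answer that lowers this number by at most one and leaves the other numbers unchanged. All of them start at $\sigma^*(n-2)$ and must end at zero. This proves the lower bound.

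Conversely, one iteration can be performed with $\sigma^*(n)+2n+3$ evaluations. Fixing two elements in all four ways shows that $\sigma^*(n)\le4\sigma^*(n-2)+4$, so the two bounds have the same order. $\square$

## 4. Discussion.

**4.1. Finding a minimizer.** A quadratic lower bound for M-convex minimization is immediate if the domain is unknown, since it may consist of the initial point and one hidden neighbor. Our method gives such a bound for a known domain. Recall that a function is M$^\natural$-convex if it is obtained from an M-convex function by dropping one coordinate.

**Corollary 4.1.** *Let $0<r<n$. Deterministic minimization of M-convex functions with effective domain $\{x\in\{0,1\}^V\mid x(V)=r\}$ requires $r(n-r)+1$ evaluations in the worst case. For M$^\natural$-convex functions with effective domain $\{0,1\}^V$, it requires at least $\lfloor n^2/4\rfloor+1$.*

*Proof.* Use Lemma 2.3 with $c=\mathbf 1$, $\beta=\frac12\mathbf 1$, and a matrix of distinct indeterminates. Run the algorithm on $q$, which is constant on $D$. Let $x$ be its output and $E$ the set of evaluated points of $D$, which we may assume nonempty. Divide one row of the matrix by $\tau(e)$ for some $e\in E$. The values of $\tau$ on $E$ then lie in a field generated by $|E|-1$ elements.

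By Cramer's rule, the $r(n-r)$ ratios $\tau(x+(u,v))/\tau(x)$ with $x(u)=1$ and $x(v)=0$ are, up to sign, the coordinates of the remaining columns in the basis selected by $x$. They are algebraically independent, as is seen by specializing that basis to the identity. If $|E|\le r(n-r)$, Lemmas 2.3 and 2.4 give an M-convex function that agrees with $q$ on $E$ and is not minimized at $x$.

For the second claim take $r=\lfloor n/2\rfloor$. Add a coordinate $v_0$ with $c(v_0)=n$ and $\beta(v_0)=n-r$, and let the component sum be $n$. The minimizers of $q$ correspond to the $r$-subsets of $V$, and the same argument applies. $\square$

The greedy algorithm of [3] replaces each of the $r$ initial elements in turn by a best choice, and so uses $r(n-r)+1$ evaluations. The first bound is therefore exact. By the equivalence of M$^\natural$-concavity and gross substitutability [5], the second bound says that deterministically computing a demanded set of a gross-substitutes valuation takes $\Omega(n^2)$ value queries.

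**4.2. Distance constraints and randomization.** Let $f$ be M-convex with bounded effective domain, and let $x^\circ\in\mathrm{dom}\,f$. By the result of [20] quoted in the introduction, Theorem 2.2 solves
$$\min\{f(x)\mid\|x-x^\circ\|_1\le2i\}$$
for all $i\le T$ with $\mathrm O(n^2+nT)$ evaluations in total. Direct steepest descent uses order $n^2T$. The lower bounds that grow with $T$ concern the whole path; they do not apply when only one radius is wanted.

The proofs of Theorem 2.5 and Corollary 4.1 show that no smaller set of evaluations certifies the answer for $q$. These two bounds therefore hold also for randomized algorithms that never err. We leave open whether an algorithm with bounded error probability can trace long paths with $o(n)$ evaluations per move.
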